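\documentclass{scrartcl}
\usepackage[paper=a4paper,left=2cm,right=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Lines}{\mathcal L}
\newcommand{\gmin}{\gamma_{\min}}
\newcommand{\gmax}{\gamma_{\max}}
\newcommand{\ag}{\alpha_{garo}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\poly}{poly}

\title{The Limits of Tractable Adversarial Regret Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{A Dichotomy for Rate Functions}

\begin{document}
\maketitle

\begin{abstract}
Globalized Adversarial Regret Optimization (GARO), proposed by Kurtz and van Parys, asks for one decision that tracks the oracle robust cost at every uncertainty radius, up to a multiple of a rate function. If worst-case costs are affine in the radius and the rate is concave, the constraints at the two extreme radii suffice.
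We determine how far this reduction extends. For a positive, continuous and nondecreasing rate, it is exact on all affine instances if and only if the rate stays above a ramp: the line rising from zero at the smallest radius to the value of the rate at the largest.
For smooth, efficiently computable rates, this condition is also the boundary of tractability. Linear problems with polyhedral norm balls can be solved to high accuracy in polynomial time when it holds, and doing so is NP-hard for \emph{every} such rate that violates it. In the hard case a factor $1+\varepsilon$ is attainable in time about $\varepsilon^{-1/2}$, and this exponent is optimal under the Strong Exponential Time Hypothesis. For the ellipsoidal knapsack model with rate $(1+\gamma)^q$ on $[0,\gmax]$, the boundary is $(2q-1)\gmax=1$.
Finally, if the uncertain parameter is confined to a polytope, no rate function helps. Unless $\mathrm P=\mathrm{NP}$, no finite approximation factor is attainable in polynomial time, even when the decision mixes only two options and classical min-max regret is easy.
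\end{abstract}

\section{Introduction}

Consider a decision $x$ in a compact set $X$ whose cost $f(x,p)$ depends on a parameter $p\in P$, for which a prediction $p_0$ of unknown quality is available. Each radius $\gamma$ in an interval $\Gamma=[\gmin,\gmax]$, with $0\le\gmin<\gmax$, gives an uncertainty set $P_\gamma=\{p\in P: d(p_0,p)\le\gamma\}$. The worst-case cost, the oracle cost and the adversarial regret are
\[
  v_{wc}(x,\gamma):=\max_{p\in P_\gamma}f(x,p),\qquad
  v^\star_{wc}(\gamma):=\min_{x\in X}v_{wc}(x,\gamma),\qquad
  A(x,\gamma):=v_{wc}(x,\gamma)-v^\star_{wc}(\gamma).
\]
\citet{kvp} propose to hedge against all radii at once by solving
\begin{equation}\tag{GARO}\label{eq:garo}
  \ag:=\min_{x\in X}G(x),\qquad G(x):=\max_{\gamma\in\Gamma}\frac{A(x,\gamma)}{\phi(\gamma)}.
\end{equation}
Throughout, the \emph{rate function} $\phi$ is positive, continuous and nondecreasing. We call $x$ a $\rho$-approximation if $G(x)\le\rho\,\ag$. The rate function is chosen by the decision maker. We ask which choices leave a problem that can be solved.

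\subsection{From Concave to Arbitrary Rates}

\paragraph{Concave Rates.}
If $v_{wc}(x,\cdot)$ is affine and $\phi$ is concave, only the radii $\gmin$ and $\gmax$ matter \citep[Proposition~1]{kvp}. This covers the absolute rate $\phi=1$ and the relative rate $\phi=v^\star_{wc}$. It does not cover the power rates $(1+\gamma)^q$ with $q>1$, which the same authors use when the other two fail.

\paragraph{General Rates.}
For linear problems with polyhedral norm balls, Section~5.2 of \citet{kvp} handles any rate with one convex constraint per linear piece of $v^\star_{wc}$. The reformulation is exact, but the value function of a parametric linear program can have exponentially many pieces \citep{murty}. It therefore does not settle whether the problem is tractable.

\paragraph{Constrained Parameters.}
When $P$ is a polytope, worst-case costs are concave in the radius but need not be affine. For this case \citet{kvp} give a constraint generation algorithm, which assumes that a most violated radius can be found. They leave the complexity of GARO as an open question.

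\subsection{Literature Review}

The closest earlier model is that of \citet{cg}, who seek one decision that is good \emph{on average} over the radii. For ellipsoidal uncertainty their problem reduces to a single robust problem, whatever the weight function. We find that maximizing the gap to the oracle behaves very differently. Classical min-max regret is NP-hard for linear programs with interval costs \citep{al}, and \citet{poss} study the complexity of several other robust models. We know of no earlier hardness result for GARO.

One nonconvex direction is known to be enough for NP-hardness. This was shown for quadratic programs by \citet{pv}, for products of two linear functions by \citet{matsui}, for bilevel programs with one leader variable by \citet{sc}, and for linear programs with one matrix parameter by \citet{bcll}. \citet{vavasis} shows that a grid of size $O(\varepsilon^{-1/2})$ gives an approximation scheme in the quadratic case. For a quadratic rate, evaluating $G$ is a problem of this kind. These results neither identify the hard rate functions nor address the search for a good decision, and many nonconcave rates turn out to be easy.

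Our reductions borrow Matsui's idea of combining geometrically spaced weights with linearized products, which we apply to the relaxation of \citet{sa}. Section~\ref{sec:support} also uses the sawtooth approximation of a parabola \citep{yarotsky} and the self-reduction argument of \citet{selman}.

\subsection{Contributions}

\begin{itemize}
\item For affine worst-case costs and any finite set of radii containing the endpoints, we find the exact worst-case factor by which the discretized problem understates the regret of its own decision (Theorem~\ref{thm:factor}). The two endpoints suffice precisely under the ramp condition (Corollary~\ref{cor:ramp}).
\item For linear problems with polyhedral norm balls, we classify all piecewise smooth, efficiently computable rates (Theorem~\ref{thm:dichotomy}). Either the knots of the rate give an exact linear program, or high accuracy is NP-hard. In the second case the optimal exponent of $1/\varepsilon$ is $1/2$ under the Strong Exponential Time Hypothesis.
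\item We locate the boundary for the knapsack model used in the experiments of \citet{kvp} (Theorem~\ref{thm:knapsack}).
\item For linear costs and a polytope $P$, we show that a decision with zero adversarial regret cannot be found in polynomial time unless $\mathrm P=\mathrm{NP}$. This holds for every rate function, even if $X$ is a line segment and such a decision is promised to exist (Theorem~\ref{thm:support}).
\end{itemize}

\section{Formulations with Finitely Many Radii}

We work with the two settings for which \citet{kvp} derive exact reformulations.

\begin{assumption}\label{ass:affine}
The worst-case cost $v_{wc}(x,\gamma)$ is continuous in $x\in X$ and affine in $\gamma\in\Gamma$.
\end{assumption}

\begin{assumption}\label{ass:linear}
The cost is $f(x,p)=x^\top p$, the set $X$ is a polytope, $P$ is the whole space, and $d$ is induced by a polyhedral norm. Both $X$ and the unit ball are given by linear constraints.
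\end{assumption}

Assumption~\ref{ass:linear} gives $v_{wc}(x,\gamma)=x^\top p_0+\gamma\norm{x}_\star$, with $\norm{\cdot}_\star$ the dual norm, and so implies Assumption~\ref{ass:affine}. Conversely, it can produce any polytope of affine functions of $\gamma$, which we call \emph{lines}.

\begin{lemma}\label{lem:realize}
Let $Y\subseteq[0,1]^m$ be a polytope, $m\ge1$, and let $\ell_y(\gamma)=a(y)+\gamma b(y)$ with $a$ and $b$ affine. There are an instance satisfying Assumption~\ref{ass:linear} with the $\ell_\infty$ norm, an affine bijection $y\mapsto x(y)$ from $Y$ to $X$, and a constant $\Lambda$ such that $v_{wc}(x(y),\gamma)=\ell_y(\gamma)+\Lambda\gamma$. For rational data the construction takes polynomial time.
\end{lemma}
\begin{proof}
Take $\Lambda$ with $b+\Lambda\ge m$ on $[0,1]^m$ and put $x(y)=(b(y)+\Lambda-m,\;y,\;\mathbf 1-y)\ge0$. Then $\norm{x(y)}_1=b(y)+\Lambda$. Since $1=y_1+(1-y_1)$, we can write $a(y)=x(y)^\top p_0$ for a suitable $p_0$.
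\end{proof}

Adding the same function of $\gamma$ to all worst-case costs does not change adversarial regret. We may therefore describe an instance by its polytope $\Lines=\{\ell_y:y\in Y\}$ of lines, for which
\begin{equation}\label{eq:lines}
  G(\ell)=\max_{\ell'\in\Lines}\ \max_{\gamma\in\Gamma}\ \frac{\ell(\gamma)-\ell'(\gamma)}{\phi(\gamma)}.
\end{equation}
It suffices to let $\ell'$ range over a set that generates $\Lines$. Translating $\gamma$ maps lines to lines, so in proofs about lines we may take $\gmin=0$.

\subsection{The Exact Discretization Factor}

Let $C\subset\Gamma$ be a finite set that contains $\gmin$ and $\gmax$. The discretized problem is
\[
  \alpha_C:=\min_{x\in X}G_C(x),\qquad G_C(x):=\max_{\gamma\in C}\frac{A(x,\gamma)}{\phi(\gamma)}.
\]
Let $\psi_C$ be the lower convex hull of the points $(\gamma,\phi(\gamma))$, $\gamma\in C$, together with the extra point $(\gmin,0)$. It is piecewise affine, with $\psi_C(\gmin)=0$ and $\psi_C(\gmax)=\phi(\gmax)$. Define
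\[
  \rho_C:=\max_{\gamma\in\Gamma}\frac{\psi_C(\gamma)}{\phi(\gamma)}\ \ge1.
\]
A decision $x$ is \emph{weakly minimal} if no $y\in X$ has $v_{wc}(y,\gamma)<v_{wc}(x,\gamma)$ for all $\gamma\in\Gamma$. Every minimizer of $G_C$ is weakly minimal, and this remains true if the values of $\phi$ on $C$ are replaced by other positive numbers.

\begin{lemma}\label{lem:minimal}
Under Assumption~\ref{ass:affine}, every weakly minimal $x$ satisfies $G(x)\le\rho_C\,G_C(x)$.
\end{lemma}
\begin{proof}
Let $\alpha=G_C(x)$ and $y\in X$. The line $\tau=v_{wc}(x,\cdot)-v_{wc}(y,\cdot)$ satisfies $\tau\le\alpha\phi$ on $C$. By weak minimality it is not positive at both endpoints of $\Gamma$. If $\tau(\gmin)\le0$, then $\tau\le\alpha\psi_C\le\rho_C\alpha\phi$ on $\Gamma$. Otherwise $\tau$ is decreasing, and $\tau\le\tau(\gmin)\le\alpha\phi(\gmin)\le\alpha\phi$. Now maximize over $y$.
\end{proof}

\begin{theorem}\label{thm:factor}
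\begin{enumerate}
\item[(a)] Under Assumption~\ref{ass:affine}, every minimizer $x_C$ of $G_C$ satisfies
\[
  \alpha_C\le\ag\le G(x_C)\le\rho_C\,\alpha_C .
\]
\item[(b)] For every $\rho$ with $1\le\rho<\rho_C$ there is an instance satisfying Assumption~\ref{ass:linear}, with $X$ a line segment, in which $x_C$ is unique, $G(x_C)>\rho\,\alpha_C$ and $\ag>\alpha_C$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) follows from Lemma~\ref{lem:minimal}. For (b), let $\gmin=0$ and choose $\hat\gamma$ with $\psi_C(\hat\gamma)>\rho\phi(\hat\gamma)$. Let $\tau$ be an affine piece of $\psi_C$ that is active at $\hat\gamma$. Then $\tau(0)\le0$ and $\tau\le\phi$ on $C$, with equality at some positive point of $C$. Let $\gamma_1$ be the largest such point.

Increase the slope of $\tau$ slightly while keeping $\tau(\gamma_1)$ fixed. Now $\tau(0)<0$, and we still have $\tau\le\phi$ on $C$ and $\tau(\hat\gamma)>\rho\phi(\hat\gamma)$. Write $\tau(\gamma)=\beta_1(\gamma-\sigma)$ with $\beta_1>0$ and $0<\sigma<\gamma_1$, and put $\beta_0=\phi(0)/\sigma$.

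Take the lines $\ell_\beta(\gamma)=\beta(\gamma-\sigma)$ for $\beta\in[-\beta_1,\beta_0]$. Their adversarial regret is
\[
  \max\{(\beta_0-\beta)(\sigma-\gamma),\ (\beta+\beta_1)(\gamma-\sigma)\}.
\]
For $\beta=0$ it is at most $\phi$ on $C$, with equality at $0$ and at $\gamma_1$. For $\beta<0$ it exceeds $\phi$ at $0$, and for $\beta>0$ it exceeds $\phi$ at $\gamma_1$. Hence $\alpha_C=1$, with unique minimizer $\ell_0$, and $G(\ell_0)\ge\tau(\hat\gamma)/\phi(\hat\gamma)>\rho$. Every line thus has $G>1$, and since the minimum is attained, $\ag>1$.
\end{proof}

The bound in (a) involves no Lipschitz constant of the instance and does not require $X$ to be convex.

\subsection{The Ramp Condition}

For $C=\{\gmin,\gmax\}$ the function $\psi_C$ is a single line, and Theorem~\ref{thm:factor} takes the following form.

\begin{corollary}\label{cor:ramp}
The constraints at $\gmin$ and $\gmax$ give the optimal value and the optimal decisions of \eqref{eq:garo} on all instances satisfying Assumption~\ref{ass:affine} if and only if
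\begin{equation}\tag{R}\label{eq:ramp}
  \phi(\gamma)\ \ge\ \frac{\gamma-\gmin}{\gmax-\gmin}\,\phi(\gmax)\qquad\forall\gamma\in\Gamma .
\end{equation}
\end{corollary}

Concave rates satisfy \eqref{eq:ramp}, but so do some strictly convex ones. For those, the two constraints may enlarge the set of feasible pairs $(x,\alpha)$, yet they leave its optimal points unchanged.

\begin{example}\label{ex:power}
Let $\phi(\gamma)=(1+\gamma)^q$ on $[0,\gmax]$. Condition \eqref{eq:ramp} says that $\phi(\gamma)/\gamma$ is smallest at $\gmax$. The derivative of this ratio has the sign of $(q-1)\gamma-1$, so \eqref{eq:ramp} holds if and only if $(q-1)\gmax\le1$. Otherwise the ratio is smallest at $1/(q-1)$, and the two endpoints have the factor
\[
  \rho_{\{0,\gmax\}}=\frac{(q-1)^{q-1}}{q^q}\cdot\frac{(1+\gmax)^q}{\gmax}.
\]
\end{example}

\section{A Dichotomy for Rate Functions}

The failure of one reformulation leaves room for another. We now show that there is none, under a regularity assumption on the rate.

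\begin{assumption}\label{ass:rate}
There is a finite set $C_0\subset\Gamma$ of rational knots, containing both endpoints, such that $\phi$ is $C^\infty$ on each closed interval between consecutive knots. At rational points, $\phi$ can be evaluated to any number of bits in time polynomial in that number and in the encoding length of the point.
\end{assumption}

For a smooth rate, $C_0$ consists of the endpoints, and $\rho_{C_0}=1$ is condition \eqref{eq:ramp}. The Strong Exponential Time Hypothesis (SETH) states that for every $\delta>0$ there is a $k$ such that $k$-SAT on $n$ variables cannot be solved in time $O(2^{(1-\delta)n})$ \citep{ip}.

\begin{theorem}\label{thm:dichotomy}
Fix $\Gamma$ and $\phi$ satisfying Assumption~\ref{ass:rate}. Consider the problem of finding a $(1+\varepsilon)$-approximation, $0<\varepsilon<1$, for a rational instance of encoding length $N$ that satisfies Assumption~\ref{ass:linear}.
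\begin{enumerate}
\item[(a)] If $\rho_{C_0}=1$, the problem is solvable in time $\poly(N,\log\frac1\varepsilon)$. If also $\phi$ is rational on $C_0$, an optimal decision can be found in time $\poly(N)$.
\item[(b)] If $\rho_{C_0}>1$, the problem is NP-hard when $\varepsilon$ is given in binary. It is solvable in time $\varepsilon^{-1/2}\poly(N,\log\frac1\varepsilon)$, and under SETH it is not solvable in time $\varepsilon^{-1/2+\delta}\poly(N)$ for any $\delta\in(0,\frac12)$. Both lower bounds hold for the $\ell_\infty$ norm.
\end{enumerate}
\end{theorem}

The lower bounds rest on three steps. We find an interval on which the tangents of $\phi$ are relevant, we encode truth assignments as points of that interval, and we turn the tangents into decisions.

\subsection{Relevant Tangents}

Write $\tau_t(\gamma)=\phi(t)+\phi'(t)(\gamma-t)$ for the tangent of $\phi$ at $t$.

\begin{lemma}\label{lem:tangent}
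Let Assumption~\ref{ass:rate} hold with $\gmin=0$ and $\rho_{C_0}>1$. There are $c>0$ and a nonempty open interval $J\subset\Gamma\setminus C_0$ such that
\[
  \tau_t(0)<0\quad\text{and}\quad\phi(\gamma)-\tau_t(\gamma)\ge c\,(\gamma-t)^2\qquad\forall t\in J,\ \gamma\in\Gamma .
\]
\end{lemma}
\begin{proof}
Some affine piece of $\psi_{C_0}$ exceeds $\phi$ at a point of $\Gamma$. This piece is nonpositive at $0$ and is at most $\phi$ on $C_0$. Its slope $\beta$ therefore satisfies
\[
  \mu(\beta):=\min_{\gamma\in\Gamma}\,(\phi(\gamma)-\beta\gamma)\ <\ \min\Big\{0,\ \min_{\gamma\in C_0}(\phi(\gamma)-\beta\gamma)\Big\}.
\]
By continuity, this inequality holds on an open interval of slopes.

The concave function $\mu$ is differentiable almost everywhere. Each minimizer $t$ gives the supergradient $-t$, so the minimizer is unique for almost every $\beta$. By Sard's theorem, the values $\phi'(t)$ at points $t\notin C_0$ with $\phi''(t)=0$ form a null set. Choose a slope $\beta$ in the interval that avoids both exceptional sets, and let $t^\star$ be its minimizer.

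Then $t^\star\notin C_0$, so $\phi'(t^\star)=\beta$ and $\phi''(t^\star)>0$. Moreover $\tau_{t^\star}(0)=\mu(\beta)<0$, and $\phi>\tau_{t^\star}$ away from $t^\star$. The quotient $(\phi(\gamma)-\tau_t(\gamma))/(\gamma-t)^2$, extended by $\phi''(t)/2$ at $\gamma=t$, is continuous for $t$ near $t^\star$ and $\gamma\in\Gamma$. It is positive on the compact set $\{t^\star\}\times\Gamma$, and the claim follows.
\end{proof}

\subsection{Encoding Formulas in a Scalar}\label{sec:encoding}

Fix integers $k,\nu\ge1$ and $D\ge\max\{k,2\}$, and let $B=2^\nu$. Given a $k$-CNF formula $F$ on $n$ variables, group the variables into $r=\lceil n/\nu\rceil$ blocks of size $\nu$, adding dummy variables if needed. An assignment is then a string of digits $(d_1,\dots,d_r)\in\{0,\dots,B-1\}^r$. Its \emph{code} is
\[
  s=\sum_{i=1}^r w_id_i\in[0,\tfrac18],\qquad w_i=(8B)^{-i}.
\]
Call a function of the digits \emph{local} if it depends on at most $D$ of them. Let $L_F$ be the set of linear functionals $\E$ on the span of the local functions such that
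\begin{enumerate}
\item[(i)] $\E1=1$, and $\E$ is nonnegative on nonnegative local functions;
\item[(ii)] for each clause, $\E$ vanishes on the indicator that the clause is falsified.
\end{enumerate}
This is a Sherali--Adams relaxation. On the functions of any fixed $D$ digits, $\E$ is an ordinary expectation. Evaluation at a satisfying assignment belongs to $L_F$, and polynomials in $s$ of degree at most $D$ lie in the domain of $\E$.

The indicators that fix at most $D$ digits to nonzero values form a basis of the span. Use the values of $\E$ on this basis as coordinates. Nonnegativity needs to be imposed only on indicators that fix at most $D$ digits. Thus $L_F$ is a polytope in a unit cube, with a description that can be written down in polynomial time.

The next lemma, proved in Appendix~\ref{app:moments}, shows that the variance of the code controls its higher moments and detects unsatisfiability.

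\begin{lemma}\label{lem:moments}
Let $\E\in L_F$, $\bar s=\E s$ and $V=\E(s-\bar s)^2$. Then $0\le\bar s\le\frac18$, $0\le V\le\frac1{64}$, and
\[
  |\E(s-\bar s)^j|\le4jB\,V\qquad\text{for }2\le j\le D.
\]
If $F$ is unsatisfiable, then $V\ge w_r^2/4$.
\end{lemma}

\subsection{The Reduction}

Constants in this subsection may depend on $\phi$, $\Gamma$, $k$ and $\nu$, but not on $F$. Neither Lemma~\ref{lem:tangent} nor the next proposition needs $\gmax$ to be rational.

\begin{proposition}\label{prop:reduction}
Let Assumption~\ref{ass:rate} hold with $\gmin=0$, $\phi(0)=1$ and $\rho_{C_0}>1$. Fix $k$ and $\nu$, and put $\eta=2^{-(2\nu+8)r}$. There are rational constants $c_1,c_2>0$ with the following property. For all large $n$, we can in polynomial time either recognize that $F$ is unsatisfiable or construct a polytope $\Lines$ of lines, in the form of Lemma~\ref{lem:realize}, such that:
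\begin{enumerate}
\item[(a)] all intercepts and slopes are $O(1)$, and $\ag\le2$;
\item[(b)] every $\ell\in\Lines$ with $G(\ell)\le\ag+c_2\eta$ has $\ell(0)\le-3c_1\eta$ if $F$ is unsatisfiable, and $\ell(0)\ge-c_1\eta$ if $F$ is satisfiable.
\end{enumerate}
\end{proposition}
\begin{proof}
Take $c$ and $J$ from Lemma~\ref{lem:tangent}, and fix rationals $t_0\in J$ and $\sigma\in(0,t_0)$ with $\tau_{t_0}(\sigma)<0$. Let $h=2^{-r}$ and $D=\max\{k,2\nu+9\}$. Then $\eta=h^2w_r^2$ and $h^D\le h\eta$. For large $n$ we have $[t_0,t_0+h]\subset J$. If $L_F$ is empty, then $F$ is unsatisfiable, so assume it is not empty.

\medskip\noindent\textbf{Step 1 (Relaxed tangents).}
Let $T$ be the Taylor polynomial of $\phi$ at $t_0$ of degree $D$, with its coefficients rounded to rationals within $h^D$. Finite differences compute them in polynomial time. On $[t_0,t_0+h]$ we have $T=\phi+O(h^D)$, $T'=\phi'+O(h^D)$ and $T''=\phi''+O(h)$, and all derivatives of $T$ are $O(1)$. For $\E\in L_F$ define
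\[
  \lambda_\E(\gamma)=\E\,Q_\gamma(t_0+hs),\qquad Q_\gamma(t)=T(t)+T'(t)(\gamma-t).
\]
This is a line whose coefficients are linear in $\E$.

Put $\bar t=t_0+h\bar s$ and $W=h^2V\le h^2$. Expand the polynomial $Q_\gamma$ around $\bar t$. The linear term has expectation zero, and the terms of degree at least three contribute $O(hW)$ by Lemma~\ref{lem:moments}. Since $Q_\gamma''(t)=T'''(t)(\gamma-t)-T''(t)$, we obtain
\begin{equation}\label{eq:expand}
  \lambda_\E(\gamma)=\tau_{\bar t}(\gamma)+\tfrac12W\big(T'''(\bar t)(\gamma-\bar t)-\phi''(\bar t)\big)+O(hW+h\eta),
\end{equation}
uniformly in $\gamma\in\Gamma$ and $\E\in L_F$. In particular $\lambda_\E=\tau_{t_0}+O(h)$, so $\lambda_\E(\sigma)<0$ for large $n$.

\medskip\noindent\textbf{Step 2 (The gap to the rate function).}
Lemma~\ref{lem:tangent} implies $\phi''(\bar t)\ge2c$. Together with \eqref{eq:expand} it gives
\[
  \phi(\gamma)-\lambda_\E(\gamma)\ \ge\ c(\gamma-\bar t)^2-O(W)\,|\gamma-\bar t|+cW-O(hW+h\eta).
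\]
The first two terms sum to at least $-O(W^2)$. For large $n$, therefore,
\begin{equation}\label{eq:gap}
  \phi-\lambda_\E\ \ge\ \tfrac c2W-O(h\eta)\qquad\text{on }\Gamma .
\end{equation}
If $F$ is unsatisfiable, then $W\ge\eta/4$, and so $\lambda_\E\le\phi-c\eta/10$ for every $\E\in L_F$. If $F$ is satisfiable, evaluation at a satisfying assignment has $W=0$, and \eqref{eq:expand} gives $\lambda_\E(\bar t)=\phi(\bar t)+O(h\eta)$.

\medskip\noindent\textbf{Step 3 (The instance).}
Let $\ell_1(\gamma)=\gamma/\sigma-1$ and
\[
  \Lines=\conv\big(\{0,\ell_1\}\cup\{-\lambda_\E:\E\in L_F\}\big).
\]
This is an affine image of the polytope $\{(\theta_1,\theta_2,y):\theta\ge0,\ \theta_1+\theta_2\le1,\ y\in\theta_2L_F\}$, which lies in a unit cube and has an explicit description. Every $\ell\in\Lines$ has $\ell(\sigma)\ge0$. Comparing with $\ell_1$ at $\gamma=0$ in \eqref{eq:lines} gives
\begin{equation}\label{eq:left}
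  G(\ell)\ge1+\ell(0).
\end{equation}
For the zero line, $-\ell_1\le1\le\phi$ and \eqref{eq:gap} give $\ag\le G(0)\le1+O(h\eta)$. This proves (a).

\medskip\noindent\textbf{Step 4 (Unsatisfiable formulas).}
Let $\theta=c\eta\sigma/(20\gmax)$, so that $\theta\ell_1\le c\eta/20$ on $\Gamma$. Comparing $\theta\ell_1\in\Lines$ with the generators of $\Lines$ gives
\[
  \theta\ell_1-0\le c\eta/20,\qquad
  \theta\ell_1-\ell_1\le(1-\theta)\phi,\qquad
  \theta\ell_1+\lambda_\E\le\phi-c\eta/20 .
\]
As $1\le\phi\le\phi(\gmax)$, there is a rational constant $c_1>0$ with $\ag\le1-4c_1\eta$ for large $n$. If $c_2\le c_1$, then \eqref{eq:left} yields $\ell(0)\le-3c_1\eta$ for every $\ell$ as in (b).

\medskip\noindent\textbf{Step 5 (Satisfiable formulas).}
Let $\E$ be evaluation at a satisfying assignment, and let $\ell$ be as in (b). Comparing $\ell$ with $-\lambda_\E$ at $\bar t$ gives
\[
  \ell(\bar t)+\phi(\bar t)-O(h\eta)\le\big(1+O(h\eta)+c_2\eta\big)\phi(\bar t).
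\]
Hence $\ell(\bar t)\le c_2\eta\,\phi(\gmax)+O(h\eta)$. Since $\ell$ is affine, $\ell(\sigma)\ge0$ and $0<\sigma<t_0\le\bar t$, we get
\[
  \ell(0)\ \ge\ -\frac{\sigma}{\bar t-\sigma}\,\ell(\bar t)\ \ge\ -\frac{\sigma\,\phi(\gmax)}{t_0-\sigma}\,c_2\eta-O(h\eta).
\]
For a small enough constant $c_2$ and large $n$, this is at least $-c_1\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
\textbf{Algorithms.} In case (a) take $C=C_0$. In case (b) refine $C_0$ to a rational grid $C$ of mesh $\Delta$. The function $\psi_C$ lies below the linear interpolant of $\phi$ on $C$, so $\rho_C\le1+O(\Delta^2)$. A grid with $O(\varepsilon^{-1/2})$ points therefore has $\rho_C\le1+\varepsilon/3$.

Compute $v^\star_{wc}(\gamma)$ for each $\gamma\in C$ by linear programming, and round $\phi(\gamma)$ up to a rational within a factor $1+\varepsilon/3$. The rounded discretized problem is a linear program with polynomially many variables and $|C|+\poly(N)$ constraints. The ellipsoid method, with separation by checking each constraint, solves it exactly in time $|C|\poly(N,\log\frac1\varepsilon)$ \citep{gls}. Its solution $x$ is weakly minimal, and $G_C(x)\le(1+\varepsilon/3)\alpha_C$. Lemma~\ref{lem:minimal} gives $G(x)\le(1+\varepsilon)\ag$. In case (a) with rational values no rounding is needed, and $x$ is optimal.

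\medskip\noindent\textbf{Lower bounds.} Translate so that $\gmin=0$, and divide $\phi$ by $\phi(0)$. Neither step changes approximation factors. Apply Proposition~\ref{prop:reduction} and Lemma~\ref{lem:realize}, and take $\varepsilon=c_2\eta/2$. Since $\ag\le2$, any $(1+\varepsilon)$-approximation decides whether $F$ is satisfiable. With $k=3$ and $\nu=1$ this proves NP-hardness.

Given $\delta$, choose $\nu\ge4/\delta$. Then $1/\varepsilon=O(2^{2(1+\delta)n})$. An algorithm with running time $\varepsilon^{-1/2+\delta}\poly(N)$ would solve $k$-SAT, for every $k$, in time $2^{(1+\delta)(1-2\delta)n}\poly(n)\le2^{(1-\delta)n}\poly(n)$. This contradicts SETH.
\end{proof}

\begin{example}
Return to Example~\ref{ex:power} with $q=2$. On $\Gamma=[0,1]$, GARO under Assumption~\ref{ass:linear} is a linear program with two robust constraints. On $\Gamma=[0,1.01]$, solving it to high accuracy is NP-hard. In particular, unless $\mathrm P=\mathrm{NP}$, the exact reformulation in Section~5.2 of \citet{kvp} cannot be replaced by one that is constructed and solved in polynomial time.
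\end{example}

\section{A Minimum Knapsack Threshold}

The experiments of \citet{kvp} use the cost $x^\top p$ with
\[
  X=\{x\in[0,100]^m:u^\top x\ge u_0\},\qquad
  P_\gamma=\{p:(p-p_0)^\top\Sigma^{-1}(p-p_0)\le\gamma\},
\]
and the rate $(1+\gamma)^q$ on $[0,\gmax]$. Here $X$ is too simple to encode a formula, but the positive definite matrix $\Sigma$ can do so.

\begin{theorem}\label{thm:knapsack}
Fix rationals $q\ge0$ and $\gmax>0$, and let $m,u,u_0,p_0,\Sigma$ be the input, with $X$ nonempty.
\begin{enumerate}
\item[(a)] If $(2q-1)\gmax\le1$, the second-order cone program with the constraints at $\gamma=0$ and $\gamma=\gmax$ has the same optimal value and optimal decisions as \eqref{eq:garo}.
\item[(b)] If $(2q-1)\gmax>1$, both lower bounds of Theorem~\ref{thm:dichotomy}(b) hold, even for $u=\mathbf 1$ and $u_0=1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Use $z=\sqrt\gamma\in[0,\sqrt{\gmax}]$ as the radius. The worst-case cost $x^\top p_0+z\sqrt{x^\top\Sigma x}$ is affine in $z$, and the rate becomes $(1+z^2)^q$. The derivative of $(1+z^2)^q/z$ has the sign of $(2q-1)z^2-1$. Hence \eqref{eq:ramp} holds exactly in case (a), and Corollary~\ref{cor:ramp} proves that part.

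In case (b), take $\Lines$ from Proposition~\ref{prop:reduction}, and write $\alpha_\Lines$ for its optimal value. Add a common line to all members of $\Lines$ so that the smallest intercept is $0$ and all slopes are nonnegative. This shifts the thresholds in the proposition by a known amount. The lower envelope $\ell^\star=\min_{\ell\in\Lines}\ell$ then satisfies $0\le\ell^\star(z)\le O(z)$.

By adding slack variables and rescaling, write
\[
  \Lines=\{\ell_y(z)=a^\top y+z\,b^\top y: y\in Y\},\qquad Y=\{y\in S:My=0\},
\]
where $S$ is a standard simplex. Since $\min_{y\in Y}a^\top y=0$, linear programming duality lets us add a combination of the rows of $M$ to $a$ so that $a\ge0$. Let $\zeta=2^{-r}\eta$, and set
\[
  p_0=a,\qquad\Sigma=bb^\top+\Lambda^2M^\top M+\zeta^2I .
\]
Worst-case costs are now nonnegative and positively homogeneous in $x$. Replacing $x\in X$ by $x/\mathbf 1^\top x$ therefore does not increase any of them, and we may restrict attention to $x\in S$.

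Call $x\in S$ \emph{near} if $\Lambda\norm{Mx}_2\le1/\zeta$. By Hoffman's error bound, every $x\in S$ is within distance $H\norm{Mx}_2$ of $Y$, where $\log H$ is polynomially bounded in the size of $M$ \citep[Section~10.4]{schrijver}. We can thus choose $\Lambda$ with polynomially many bits so that each near $x$ has some $y\in Y$ with $|a^\top(x-y)|\le\zeta$ and $|b^\top(x-y)|\le\zeta$. For all $z$ we then have:
\begin{itemize}
\item if $y\in Y$, then $v_{wc}(y,z)\le\ell_y(z)+O(\zeta)$;
\item if $x$ is near, then $v_{wc}(x,z)\ge\ell_y(z)-O(\zeta)$ for the associated $y$;
\item if $x\in S$ is not near, then $v_{wc}(x,z)\ge z/\zeta\ge\ell^\star(z)$.
\end{itemize}
It follows that $v^\star_{wc}=\ell^\star+O(\zeta)$ and $\ag\le\alpha_\Lines+O(\zeta)\le3$.

Let $x\in S$ be a $(1+\varepsilon)$-approximation with $\varepsilon=c_2\eta/6$. Its worst-case cost at the largest radius is $O(1)$, so $x$ is near. The associated line satisfies
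\[
  G(\ell_y)\le G(x)+O(\zeta)\le\alpha_\Lines+c_2\eta/2+O(\zeta)\le\alpha_\Lines+c_2\eta .
\]
Since $|a^\top x-\ell_y(0)|\le\zeta=o(\eta)$, the number $a^\top x$ decides satisfiability. The two lower bounds follow as before.
\end{proof}

The experiments use $q\in\{0,0.5,1,1.5,2\}$ and a grid of $100$ radii. For the first two exponents, two radii give the exact solution, whatever $\gmax$ is. The other three lie on the hard side as soon as $\gmax>1$.

\section{Constrained Parameters}\label{sec:support}

We now let $P$ be a polytope given by rational linear constraints. We keep the cost $x^\top p$ and the $\ell_\infty$ distance, and reduce the feasible set to $X=\conv\{e_1,e_2\}$, where $e_1,e_2$ are the first two coordinate vectors. The decision is a mixture of two options.

The classical formulations are all easy here. Robust and satisficing problems are linear programs by duality. The classical regret of $x$ over $P_\gamma$ is
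\[
  \max\Big\{x_1\max_{p\in P_\gamma}(p_1-p_2),\ x_2\max_{p\in P_\gamma}(p_2-p_1)\Big\},
\]
so it is minimized after solving two linear programs.

\begin{theorem}\label{thm:support}
Fix $\Gamma$ with rational endpoints. Let $\phi$ be any rate function, or let $\phi=v^\star_{wc}$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds a decision with $G(x)=0$ on all instances of the above form that have one. Hence none achieves a finite approximation factor, even one that depends on the input. Moreover, deciding whether $G(e_1)=0$ is coNP-hard.
\end{theorem}
\begin{proof}
By scaling $P$ around $p_0$ we may assume $\gmax=1$. Put $t_0=(1+\gmin)/2\ge\frac12$ and $h=1-t_0$. Let $\chi(t)=t-t^2/2$, which is concave and nondecreasing on $[0,1]$. Take two 3-CNF formulas $F_1,F_2$ on the same $n$ variables, encoded as in Section~\ref{sec:encoding} with $\nu=1$ and $D=3$. Let $\kappa=h^2w_r^2/24$.

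\medskip\noindent\textbf{Step 1 (Three polytopes).}
We work with points $(y_1,y_2,t)\in\R^3$. Lemma~\ref{lem:saw} in Appendix~\ref{app:saw} gives a polytope $Q_0$ whose points have $t\in[t_0,1]$ and $0\le y_1=y_2\le\chi(t)$. For every $t\in[t_0,1]$, it contains such a point with $y_1\ge\chi(t)-\kappa$.

For $i\in\{1,2\}$, let $Q_i$ consist of the following points, one for each $\E\in L_{F_i}$:
\[
  t=t_0+h\bar s,\qquad y_i=\bar\chi+2\kappa,\qquad y_{3-i}=\bar\chi-\kappa,\qquad
  \text{where }\bar\chi:=\E\,\chi(t_0+hs)=\chi(t)-\tfrac12h^2V .
\]
All points of $Q_0,Q_1,Q_2$ have $t\ge\frac12$ and $0\le y_1,y_2\le t$.

\medskip\noindent\textbf{Step 2 (The instance).}
Each $Q_j$ is an affine image of an explicit polytope $Y_j$ in a unit cube. So $Q=\conv(\{0\}\cup Q_0\cup Q_1\cup Q_2)$ is described by weights $\theta_j\ge0$ with $\sum_j\theta_j\le1$ and vectors $\xi_j\in\theta_jY_j$. If $Y_j$ is empty we omit it. Every coordinate of $(\theta,\xi)$ lies in $[0,2t]$, because $t\ge\frac12\sum_j\theta_j$.

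Let $P$ consist of the corresponding points $p=(1+y_1,\,1+y_2,\,t,\,\theta/2,\,\xi/2)$, and let $p_0=(1,1,0,0,0)\in P$. Then $\norm{p-p_0}_\infty=t$, and so
\[
  v_{wc}(x,\gamma)=1+\max\{x_1y_1+x_2y_2:(y_1,y_2,t)\in Q,\ t\le\gamma\}.
\]
In particular $v^\star_{wc}\ge1$, so the relative rate is positive.

\medskip\noindent\textbf{Step 3 (An unsatisfiable formula gives zero regret).}
Let $g(\gamma)$ be the largest $y_1$ over the points of $\conv(\{0\}\cup Q_0)$ with $t\le\gamma$. The function $g$ is concave and nondecreasing. It satisfies $g\le\chi$ on $[0,1]$ and $g\ge\chi-\kappa$ on $[t_0,1]$. Also, $v_{wc}(x,\cdot)\ge1+g$ for every $x\in X$.

Suppose $F_2$ is unsatisfiable. On $Q_1$ we have $y_2\le\chi(t)-\kappa$ because $V\ge0$. On $Q_2$ the same holds because $\frac12h^2V\ge3\kappa$ by Lemma~\ref{lem:moments}. Thus $y_2\le g(t)$ on all generators of $Q$, and by concavity on all of $Q$. This shows that
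\[
  v_{wc}(e_2,\cdot)=1+g=v^\star_{wc},\qquad G(e_2)=0 .
\]
By symmetry, $G(e_1)=0$ if $F_1$ is unsatisfiable.

\medskip\noindent\textbf{Step 4 (A satisfiable formula gives positive regret).}
Suppose $F_2$ is unsatisfiable and $F_1$ is satisfiable. A satisfying assignment gives a point of $Q_1$ with $V=0$ and $t\in\Gamma$. At this radius,
\[
  A(x,t)\ \ge\ \chi(t)-\kappa+3\kappa x_1-g(t)\ \ge\ (3x_1-1)\kappa .
\]
So every decision with $G(x)=0$ has $x_1\le\frac13$. Taking for $F_2$ a fixed contradiction, we see that $G(e_1)=0$ if and only if $F_1$ is unsatisfiable. This proves the last claim.

\medskip\noindent\textbf{Step 5 (Self-reduction).}
Suppose an algorithm as in the theorem exists. Run it for at most its polynomial time bound, and select $F_1$ if it returns $x$ with $x_1<\frac12$, and $F_2$ otherwise. By Steps 3 and 4 and symmetry, the selected formula is satisfiable whenever exactly one of the two is. If both are satisfiable, so is the selected one.

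Given a 3-CNF formula, form $F_1$ and $F_2$ by fixing its first variable in the two possible ways with a unit clause. Keep the selected formula and repeat with the next variable. After $n$ rounds we hold a satisfying assignment if one exists, so $\mathrm P=\mathrm{NP}$.
\end{proof}

The last claim shows that the separation problem assumed solvable in Assumption~5 of \citet{kvp} is NP-hard, although it ranges over a single scalar. The theorem also shows that adversarial regret is not uniformly easier than classical regret. With interval costs and the absolute rate it is the easier of the two, while for two options and a polytope $P$ it is the harder.

\section{Conclusion}

For affine worst-case costs, the ramp condition is the exact limit of the two-constraint formulation. For smooth computable rates and linear problems with polyhedral norm balls, it is also the limit of polynomial-time solvability to high accuracy, unless $\mathrm P=\mathrm{NP}$. Beyond it a grid of $O(\varepsilon^{-1/2})$ radii gives a factor $1+\varepsilon$, and under SETH no algorithm improves this exponent. With a polytope constraint on the parameter, multiplicative guarantees are lost for every rate.

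Our hard instances have growing dimension and exponentially small gaps, so they do not preclude good performance at moderate additive accuracy. Theorem~\ref{thm:factor} applies to all continuous rates, but the complexity classification uses piecewise smoothness. We do not know what happens for computable rates that are merely continuous.

\appendix

\section{Supporting Results on the Encoding}\label{app:moments}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
The weights satisfy
\begin{equation}\label{eq:tail}
  (B-1)\sum_{l>i}w_l\le\frac{w_i}8\qquad\text{and}\qquad(B-1)\sum_{l\ge i}w_l\le Bw_i\le\frac18 .
\end{equation}
Let $u_i=d_i-\E d_i$ and $V_i=\E u_i^2$. Then $s-\bar s=\sum_iw_iu_i$ and $|u_i|\le B-1$. The bounds $0\le\bar s\le\frac18$ and $V\le\frac1{64}$ follow by estimating term by term.

Let $d$ and $d'$ be independent random variables, each with the distribution that $\E$ induces on $d_i$. In the next display, $\mathrm E$ is their ordinary expectation. Since they are integers,
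\begin{equation}\label{eq:abs}
  \E|u_i|\le\mathrm E|d-d'|\le\mathrm E(d-d')^2=2V_i .
\end{equation}
A product of $j\le D$ factors $u_l$ is local. If one of the factors is $u_i$, then by \eqref{eq:abs} its expectation is at most $2V_i(B-1)^{j-1}$ in absolute value.

\medskip\noindent\textbf{Variance.} Charge each cross term to its smaller index. By \eqref{eq:tail},
\begin{equation}\label{eq:var}
  V\ \ge\ \sum_iw_i^2V_i-2\sum_iw_i\,2V_i\,(B-1)\sum_{l>i}w_l\ \ge\ \frac12\sum_iw_i^2V_i\ \ge0 .
\end{equation}

\medskip\noindent\textbf{Higher moments.} Expand $(s-\bar s)^j$ and group the terms by their smallest index $i$. This index occupies at least one of the $j$ positions, and the others hold indices $l\ge i$. By \eqref{eq:tail}, the group contributes at most
\[
  j\,w_i\,2V_i\,(Bw_i)^{j-1}\le2jB\,w_i^2V_i
\]
in absolute value. Summing over $i$ and using \eqref{eq:var} gives the bound $4jBV$.

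\medskip\noindent\textbf{Unsatisfiable formulas.} Let $\hat d_i$ be a most likely value of $d_i$, and let $\pi_i=\E\,\mathbf 1\{d_i\ne\hat d_i\}$. The probability that $d=d'$ is at most $1-\pi_i$, so $2V_i\ge\pi_i$. The assignment $\hat d$ falsifies some clause, whose variables lie in a set $I$ of at most $k$ blocks. Pointwise,
\[
  1\le\mathbf 1\{\text{the clause is falsified}\}+\sum_{i\in I}\mathbf 1\{d_i\ne\hat d_i\}.
\]
The difference of the two sides is local, so applying $\E$ gives $\sum_i\pi_i\ge1$. Now \eqref{eq:var} yields $V\ge w_r^2/4$.
\end{proof}

\section{Supporting Results on Constrained Parameters}\label{app:saw}

The following is a polyhedral form of the sawtooth approximation of \citet{yarotsky}.

\begin{lemma}\label{lem:saw}
Let $0<t_0<1$ and $0<\kappa<1$ be rational. There is a polytope $Q_0\subset\R^3$ whose points satisfy $t\in[t_0,1]$ and $0\le y_1=y_2\le\chi(t)$, and which for each $t\in[t_0,1]$ contains a point with $y_1\ge\chi(t)-\kappa$. It is a linear image of a polytope in a unit cube with $O(1+\log\frac1\kappa)$ variables and constraints.
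\end{lemma}
\begin{proof}
Take the least $L$ with $4^{-L}\le\kappa$. Impose $z_0\in[t_0,1]$ and $0\le z_l\le2\min\{z_{l-1},1-z_{l-1}\}$ for $l=1,\dots,L$, and set
\[
  t=z_0,\qquad y_1=y_2=\frac t2+\frac12\sum_{l=1}^L4^{-l}z_l .
\]
Let $H(z)=z(1-z)$. The function $z+H(z)$ is increasing on $[0,1]$, and at $2\min\{z_{l-1},1-z_{l-1}\}$ it equals $4H(z_{l-1})$. Hence $z_l+H(z_l)\le4H(z_{l-1})$, with equality when $z_l$ is at its upper bound. Telescoping gives
\[
  \sum_{l=1}^L4^{-l}z_l+4^{-L}H(z_L)\le H(t),
\]
with equality when every $z_l$ is at its upper bound. Since $\chi(t)=t/2+H(t)/2$ and $0\le H\le\frac14$, both claims follow.
\end{proof}

\end{document}
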